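# One Fair Bet: A Short Proof of the In-Context Excess Risk Bound

Claude

*Autonomous unpublished manuscript*

## Abstract

The main theorem of the EventFM paper bounds the cumulative excess log loss of a Bayes predictor by a structure cost $\log(1/P(S^\star))$, a parameter cost $(p/\beta)\log N$, and an explicit constant. Standard proofs convert this loss into a divergence to the Bayes mixture and then bound that divergence. We bound the loss directly. A gambler who knows the truth and bets at the Bayes predictor's odds has mean wealth at most one under the prior. One application of Jensen's inequality shows that her mean wealth in every world near the truth is at least exponential in the excess loss. Comparing the two estimates proves the theorem with the same hypotheses and constants, together with its misspecified version. The proof uses no chain rule, no convexity or data-processing property of relative entropy, and no common dominating measure.

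## 1 Introduction

A forecaster pretrained on simulated processes must infer a new process from a single history. Anonymous (2026) study this problem for EventFM, a model of marked event sequences. Their Theorem 1 bounds the cumulative log loss $C_N$ that the ideal Bayes predictor incurs beyond that of an oracle who knows the generating world.

The obstacle to an elementary proof is the generality of the setting. Histories are renormalized after every event, and deterministic delays can put atoms at parameter-dependent locations, so the worlds need not have densities against a common measure. The original proof handles this with three lemmas. The first constructs a bijection between histories and sequences of normalized events. The second applies the chain rule for relative entropy on general spaces. The third combines a domination inequality with convexity of relative entropy under continuous mixing.

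We replace these lemmas by an estimate for one random variable, the product $F$ of the one-step likelihood ratios of the oracle to the Bayes predictor. Let $M$ be the mixture of the worlds under the prior $P$, and let $A$ be a set of worlds within divergence $L$ of the truth. The argument is

$$1\;\ge\;\mathbb E_M F\;\ge\;\int_A \mathbb E_W F\;P(dW)\;\ge\;P(A)\,e^{\,C_N-L}. \tag{1}$$

The three steps are the tower property, $F\ge0$, and Jensen's inequality. Taking $A$ to be a ball gives their Theorem 1. The truth need not be one of the worlds, so their oracle inequality (Theorem 2) and misspecified rate (Corollary 4) also follow.

## 2 Background and Related Work

**Bayes mixture bounds.** The inequality is classical in substance. Clarke & Barron (1990) establish the $\frac p2\log N$ asymptotics, and Barron (1999) bounds cumulative risk through the prior mass of a divergence neighborhood. Haussler & Opper (1997) give an integrated form. Hutter (2003) and Lattimore & Hutter (2014) treat dependent data. The shortest earlier proof we know first applies the chain rule. It then applies Jensen's inequality over the parameter to the mixture density and exchanges the parameter and data integrals. This second stage appears in Kakade & Ng (2004), Lattimore & Hutter (2014, Lemma 4), and Aggarwal (2026, Lemma 3).

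**Betting and change of measure.** Our ingredients are also classical. Products of likelihood ratios are the wealth processes of Ville (1939) and Kelly (1956). Display (4) below is the elementary half of the Donsker & Varadhan (1975) formula, which is itself a standard route to convexity of relative entropy (Dupuis & Ellis, 1997). Larsson et al. (2025, Section 3) use the same inequality for $[0,\infty]$-valued bets without a reference measure. Closest in spirit is Dawid (1984), who passes from a martingale under the Bayes mixture to a conclusion under almost every parameter.

Our contribution is the arrangement. We apply the change of measure to the sequential wealth itself, one world at a time, which removes both stages of the usual proof. We have not seen the risk bound derived this way, though so elementary an argument may be folklore.

**Likelihood ratios.** We use $0\cdot\infty=0$ and read $F/r$ as $F\cdot(1/r)$. For probability measures $Q$ and $B$, let $h\in[0,1]$ be a density of $Q$ with respect to $Q+B$, so that $1-h$ is a density of $B$. The *likelihood ratio of $Q$ to $B$* is $r=h/(1-h)\in[0,\infty]$. For every measurable $F\ge0$,

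$$\text{(a)}\ \int r\,dB\le1,\qquad \text{(b)}\ \int \frac Fr\,dQ\le\int F\,dB,\qquad \text{(c)}\ \int\log r\,dQ=\mathrm{KL}(Q\|B). \tag{2}$$

Parts (a) and (b) follow from $r(1-h)\le h$ and $h/r\le1-h$. Since $(\log r)^-\le1/r$, part (b) gives $\int(\log r)^-dQ\le1$, so the integral in (c) exists. Part (c) is then the definition of relative entropy. If $Q\ll B$, then $r=dQ/dB$. Otherwise $Q(r=\infty)>0$ and both sides are infinite.

We also use Doob's measurable version of the Radon–Nikodym theorem (Çınlar, 2011, Theorem V.4.44). If $Q(\cdot\mid x)$ and $\Lambda(\cdot\mid x)$ are bounded kernels into a standard Borel space, with $Q(\cdot\mid x)\ll\Lambda(\cdot\mid x)$ for all $x$, then the densities can be chosen jointly measurable. With $\Lambda=Q+B$, this makes the likelihood ratio of two probability kernels jointly measurable.

## 3 In-Context Excess Risk from a Single Bet

### 3.1 Normalized observations

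We recall the setting of Anonymous (2026, Appendices G–I). A *world* $W=(S,\vartheta)$ has a structure $S$ from a finite set and a parameter $\vartheta\in\Theta_S\subseteq\mathbb R^{p(S)}$. It determines, measurably in $W$, a law $P_W$ on sequences of events $(\tau_i,\kappa_i)$ with nondecreasing times $\tau_i$ and marks $\kappa_i$. The prior on worlds is $P$, and the mixture is $M=\int P_W\,P(dW)$.

For $n\ge2$, put $\bar\Delta_n=(\tau_n-\tau_1)/(n-1)$, and let $\ell$ number the marks in order of first appearance. The normalized history and the normalized next event are

$$X_n=\Big(\frac{\tau_i-\tau_1}{\bar\Delta_n},\,\ell(\kappa_i)\Big)_{i=1}^n,\qquad e^\circ_{n+1}=\Big(\frac{\tau_{n+1}-\tau_n}{\bar\Delta_n},\,\ell(\kappa_{n+1})\Big).$$

If $\bar\Delta_n=0$, set $X_n=\star$ and give $e^\circ_{n+1}$ the fixed value $(0,1)$. We need only one property of these definitions:

$$(X_m,e^\circ_{m+1})\text{ is a measurable function of }X_n\text{ whenever }2\le m<n. \tag{3}$$

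Indeed, if $X_n\ne\star$, it is a shifted, rescaled and relabeled copy of the first $n$ events, and the definitions give the same values on that copy. If $X_n=\star$, every earlier pair equals $(\star,(0,1))$.

Let $D$ be any law on event sequences, playing the role of the truth. Write $D_n(\cdot\mid X_n)$ and $B_n(\cdot\mid X_n)$ for regular conditional laws of $e^\circ_{n+1}$ under $D$ and $M$. These are the *oracle* and the *Bayes predictor*. A superscript $(N)$ denotes the law of $X_N$, and $\mathbb E_W$ denotes expectation under $P_W$.

**Definition 1 (Excess risk and misspecification).** For $N\ge3$, let

$$R_n^D=\mathbb E_D\,\mathrm{KL}\big(D_n(\cdot\mid X_n)\,\|\,B_n(\cdot\mid X_n)\big),\qquad C_N^D=\sum_{n=2}^{N-1}R_n^D,\qquad \Psi_N(W)=\mathrm{KL}\big(D^{(N)}\|P_W^{(N)}\big).$$

As in the source paper, $C_N^D$ is set to $+\infty$ if $\mathrm{KL}(D^{(N)}\|M^{(N)})=\infty$. When $D=P_{W^\star}$, we write $R_n(W^\star)$ and $C_N(W^\star)$.

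### 3.2 Bounds

Fix $N\ge3$ and a measurable set $A$ of worlds with $P(A)>0$. Put $c=\sup_{W\in A}\Psi_N(W)$.

**Lemma 1 (Fair bets win little).** *Let $F$ be a measurable $[0,\infty]$-valued function of $X_N$ with $\mathbb E_MF\le1$ and $\mathbb E_D(\log F)^-<\infty$. Then*

$$\mathbb E_D\log F\le\log\frac1{P(A)}+c.$$

*Proof.* We may assume $c<\infty$. Fix $W\in A$, and let $g$ be the likelihood ratio of $D^{(N)}$ to $P_W^{(N)}$. By (2c), $\log g$ is $D$-integrable with mean at most $c$. By (2b) and Jensen's inequality,

$$\mathbb E_WF\;\ge\;\mathbb E_D[F/g]\;\ge\;\exp\big(\mathbb E_D\log F-\mathbb E_D\log g\big). \tag{4}$$

This includes the case $\mathbb E_D\log F=\infty$, since $e^y\ge y$. Integrating over $A$ gives

$$1\ge\mathbb E_MF\ge\int_A\mathbb E_WF\;P(dW)\ge P(A)\exp\big(\mathbb E_D\log F-c\big).\qquad\square$$

**Proposition 1 (Oracle inequality).** *For every law $D$, we have $C_N^D\le\log(1/P(A))+c$.*

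*Proof.* Assume $c<\infty$. Let $f_n(x,\cdot)$ be the jointly measurable likelihood ratio of $D_n(\cdot\mid x)$ to $B_n(\cdot\mid x)$. Define the wealth

$$F_2=1,\qquad F_{n+1}=F_n\,f_n(X_n,e^\circ_{n+1}).$$

By (3), $F_n$ is a function of $X_n$. Conditioning on $X_n$ under $M$ and using (2a),

$$\mathbb E_MF_{n+1}=\mathbb E_M\Big[F_n\int f_n(X_n,e)\,B_n(de\mid X_n)\Big]\le\mathbb E_MF_n .$$

Hence $\mathbb E_MF_N\le1$.

Conditioning on $X_n$ under $D$ and using (2c), each $\log f_n(X_n,e^\circ_{n+1})$ has mean $R_n^D$, and its negative part has mean at most one. Thus $(\log F_N)^-$ is $D$-integrable and $\mathbb E_D\log F_N=\sum_{n=2}^{N-1}R_n^D$. Lemma 1 bounds this sum as required.

Finally, Lemma 1 applied to the likelihood ratio of $D^{(N)}$ to $M^{(N)}$ shows that $\mathrm{KL}(D^{(N)}\|M^{(N)})<\infty$. The exceptional case of Definition 1 therefore does not occur. $\square$

Theorem 2 of Anonymous (2026) is the case in which all worlds of $A$ share one structure. Their main theorem uses the following hypothesis, which is their Assumption 2.

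**Assumption 1 (Local regularity).** Let $W^\star=(S^\star,\vartheta^\star)$, where $P(S^\star)>0$ and $\vartheta^\star$ is interior to $\Theta_{S^\star}\subseteq\mathbb R^p$. There are constants $r_0>0$, $L<\infty$, $\beta\in(0,2]$ and $\pi_{\min}>0$ such that, whenever $\|\vartheta-\vartheta^\star\|\le r_0$:

(a) $\mathrm{KL}\big(P^{(N)}_{W^\star}\|P^{(N)}_{(S^\star,\vartheta)}\big)\le LN\|\vartheta-\vartheta^\star\|^\beta$ for all $N\ge3$;

(b) the prior of the parameter given $S^\star$ has Lebesgue density at least $\pi_{\min}$ at $\vartheta$.

**Theorem 1 (In-context excess risk; Anonymous, 2026, Theorem 1).** *Let $v_p$ be the volume of the unit ball of $\mathbb R^p$. Under Assumption 1, every $N\ge\max(3,r_0^{-\beta})$ satisfies*

$$C_N(W^\star)\le\log\frac1{P(S^\star)}+\frac p\beta\log N+L+\log\frac1{\pi_{\min}v_p}. \tag{5}$$

*In particular,*

$$\frac1{N-2}\sum_{n=2}^{N-1}R_n(W^\star)=O\Big(\frac{\log(1/P(S^\star))+(p/\beta)\log N}{N}\Big)\to0 .$$

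*Proof.* Apply Proposition 1 with $D=P_{W^\star}$ and $A=\{S^\star\}\times\{\vartheta:\|\vartheta-\vartheta^\star\|\le N^{-1/\beta}\}$. The radius is at most $r_0$. Hence (a) gives $c\le L$, and (b) gives $P(A)\ge P(S^\star)\,\pi_{\min}v_pN^{-p/\beta}$. This proves (5), and division by $N-2$ gives the average. $\square$

**Corollary 1 (Misspecified rate; Anonymous, 2026, Corollary 4).** *Let $D$ be arbitrary. Suppose Assumption 1 holds at a comparator $W^\star$, with (a) replaced by*

$$\Psi_N\big((S^\star,\vartheta)\big)\le\Psi_N(W^\star)+LN\|\vartheta-\vartheta^\star\|^\beta .$$

*Then for $N\ge\max(3,r_0^{-\beta})$, the risk $C_N^D$ is at most $\Psi_N(W^\star)$ plus the right side of (5).*

*Proof.* Use the same set $A$, for which now $c\le\Psi_N(W^\star)+L$. $\square$

### 3.3 Interpretation and scope

**Remark 1 (What has been removed).** The table compares the original proof, the shortest earlier proof described in Section 2, and the present one. All three finish by choosing a ball.

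| Task | Original proof | Shortest earlier proof | This proof |
|---|---|---|---|
| Handle normalization | Bijection of histories with event increments | The same reduction | Only the immediate direction, (3) |
| Sum the risks | Chain rule, then drop a nonnegative divergence | The same | Tower property and linearity |
| Handle the mixture | Measure domination, then convexity of KL for continuous mixtures | Densities jointly measurable in the world, Jensen, then exchange of signed integrals | Jensen at one fixed world, then integration of a constant |

The removed results are not reproved along the way. The chain rule identifies the joint likelihood ratio as a product of conditional ones. We never identify $F_N$ as a likelihood ratio and use only $\mathbb E_MF_N\le1$. Likewise, $g$ is eliminated before we integrate over worlds, so it need not be measurable in $W$. Doob's theorem serves only to make $F_N$ a random variable, and the usual proof of the general chain rule needs it too.

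On a finite alphabet, the chain rule is a telescoping sum and the classical proof is also short. The saving is greatest in the general setting of Theorem 1, which our argument covers directly.

**Remark 2 (The sharper classical form).** Let $\psi\ge\Psi_N$ be any measurable function on worlds. Display (4) gives $\mathbb E_WF\ge\exp(\mathbb E_D\log F-\psi(W))$ wherever $\psi(W)<\infty$. Integrating over these worlds, with the same two choices of $F$ as in Proposition 1, yields

$$C_N^D\le-\log\int e^{-\psi(W)}\,P(dW).$$

This is the form obtained by Haussler & Opper (1997) for independent observations from a dominated family.

**Remark 3 (Scope).** The source paper assumes continuous delays and single seeding for the true world, which make $X_n=\star$ a null event. Our proof makes no use of these conditions. Like the original theorem, the result concerns the exact Bayes predictor and does not control the approximation error of a trained network.

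## 4 Conclusion

The cumulative excess risk is the expected log wealth of a bet whose mean under the prior is at most one. Every world close to the truth must expect that bet to pay well, so the prior mass of those worlds limits the risk. This comparison, display (1), proves the EventFM excess risk theorem at full strength, along with its misspecified counterparts.

## AI Use Statement

This paper, including its proofs, was written by an AI system. The proofs have not been formally verified or independently refereed.
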